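# Normalized Gradient Descent Selects Flat Critical Points of Definable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent (NGD) keeps oscillating after the loss has nearly converged, and this oscillation is believed to carry it to flat minima. Existing proofs require a nondegenerate manifold of minimizers or a Lyapunov function tailored to the loss. We prove a selection theorem for every real-analytic loss, and more generally for every $C^4$ loss definable in a polynomially bounded o-minimal structure. The stepsizes are $\alpha_k=c(k+1)^{-p}$ with $0<p\le1/2$. The gradient carries a Gaussian error of size $\sigma\alpha_k^2$, where $\sigma>0$ is arbitrary. Almost surely, along a bounded trajectory the largest Hessian eigenvalue converges. Every accumulation point has a positive semidefinite Hessian and is stationary for that eigenvalue on the critical set. The critical set may be singular, the eigenvalue may be multiple, and the initial point is arbitrary. At regular points, NGD also avoids strict saddles of the eigenvalue, and for $p=1/2$ its iterates converge. Selection can fail when $p>1/2$ or $\sigma=0$. In matrix factorization, the theorem yields a globally flattest solution for every target matrix.

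## 1 Introduction

An overparameterized model can fit its data in many ways, and the optimizer decides among them. NGD moves a prescribed distance against the gradient of the loss $f$. It therefore overshoots near a minimizer, and the resulting oscillation drifts along the set of minimizers. We ask where this drift ends for the iteration

$$x_{k+1}=x_k-\alpha_k\frac{G_k}{\|G_k\|},\qquad G_k=\nabla f(x_k)+\sigma\alpha_k^2\xi_k,\qquad \alpha_k=c(k+1)^{-p}.\tag{1}$$

Here $c>0$, and the $\xi_k$ are independent standard Gaussian vectors. Exact NGD is the case $\sigma=0$, stopped if the gradient vanishes. The *sharpness* $\lambda(x)$ is the largest eigenvalue of $\nabla^2f(x)$.

Our starting point is Anonymous (2026), who shows that bounded trajectories of exact NGD on definable losses accumulate only at critical points. In polynomially bounded structures they converge for $p=1$, but for $1/2<p<1$ they can circulate forever. That paper closes by asking which critical points are selected, and when they are flat local minima.

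The closest answer is due to Arora et al. (2022). They show that perturbed NGD with a small constant step tracks the gradient flow of $\frac14\log\lambda$ over finite rescaled time intervals. Their perturbation is much smaller than ours. However, they assume a manifold of minimizers with a Hessian of maximal rank, a simple top eigenvalue, and an additional initialization condition. Josz (2026) proves attraction to flat minima under diminishing steps when a suitable Lyapunov function is available. Caporali et al. (2026) obtain convergence to local minima of the sharpness for a different, Polyak-type stepsize, starting near a Morse–Bott manifold.

Related work treats parts of the problem. Cohen et al. (2024) and Berthier (2026) model oscillations along several eigenvectors by formal averaging and expansion. Levy (2016) studies saddle escape for NGD with injected noise, and Murray et al. (2019) study it for the continuous flow.

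The manifold and eigengap assumptions already fail in matrix factorization. Its solution set can be singular, and the top eigenvalue can be multiple at the flattest solutions. The limit map of the gradient flow, on which the analysis of Arora et al. rests, need not be smooth at singular points.

**Our contributions.** We first bound the last iterate at rates independent of the Łojasiewicz exponent (Theorem 2.1). Our main result proves convergence of the sharpness, and stationarity for it, without a manifold, eigengap or initialization assumption (Theorem 2.2). At regular points we add second-order optimality and point convergence (Theorem 2.3). Proposition 2.4 shows that neither $p\le1/2$ nor $\sigma>0$ can be dropped. Section 5 applies the theory to matrix factorization. The three theorems are proved in the appendices.

## 2 Setup and main results

**Notation.** Throughout, $f:\mathbb R^n\to\mathbb R$ is $C^4$, and its restrictions to balls are definable in one polynomially bounded o-minimal structure (van den Dries & Miller, 1996). All real-analytic functions qualify. We write $Z=\{\nabla f=0\}$, and $\Omega$ for the accumulation set of $(x_k)$. For a bounded trajectory, $\Omega$ is compact and connected because $\alpha_k\to0$.

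The Clarke subdifferential of the sharpness is

$$\partial\lambda(x)=\operatorname{co}\{\nabla^3f(x)[u,u]:\ \|u\|=1,\ \nabla^2f(x)u=\lambda(x)u\}.$$

For $x\in Z$, let $E(x)$ be the set of limits of $\nabla f(y)/\|\nabla f(y)\|$ as $y\to x$ with $y\notin Z$. Let $N(x)$ be the closed convex cone generated by $E(x)\cup\{0\}$. We call $x\in Z$ **sharpness-stationary** if

$$0\in\partial\lambda(x)+N(x).\tag{2}$$

Condition (2) is the first-order condition for flatness. Indeed, suppose that a local minimizer $x$ of $f$ locally minimizes $\lambda$ on its level set. Minimizing $jf+\lambda+\|\cdot-x\|^2$ near $x$ and letting $j\to\infty$ gives (2). Where $Z$ is a manifold with tangent space $\ker\nabla^2f$, the cone $N(x)$ is its normal space. In general, $\lambda$ takes only finitely many values on any bounded set of sharpness-stationary points (Appendix C).

**Theorem 2.1 (Loss and gradient rates).** *Let $0<p\le1/2$ and $\sigma\ge0$. Almost surely, if $(x_k)$ is bounded, then for some $\ell\in\mathbb R$,*

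$$f(x_k)=\ell+O(\alpha_k^2),\qquad\|\nabla f(x_k)\|=O(\alpha_k).$$

**Theorem 2.2 (Selection).** *Let $0<p\le1/2$ and $\sigma>0$, with $c>0$ and $x_0$ arbitrary. Almost surely, if $(x_k)$ is bounded, then:*

1. *$\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$ for every $x\in\Omega$;*
2. *$\lambda(x_k)$ converges;*
3. *every $x\in\Omega$ is sharpness-stationary.*

Call $x\in Z$ **regular** if, near $x$, the function $f$ is $C^\infty$, the set $Z$ is a manifold of local minimizers with tangent space $\ker\nabla^2f$, and $\lambda$ is a positive simple eigenvalue.

**Theorem 2.3 (Flat local minima).** *In the setting of Theorem 2.2, almost surely the following holds for every regular accumulation point $x$ of a bounded trajectory. The function $\lambda|_Z$ has zero Riemannian gradient and a positive semidefinite Riemannian Hessian at $x$. If $p=1/2$, or if that Hessian is nonsingular, then $x_k\to x$.*

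In the nonsingular case, the limit is a local minimizer of $f$ that is strictly flatter than all other nearby minimizers.

**Proposition 2.4 (Counterexamples).**

1. *For every $p>1/2$ and $\sigma\ge0$, there are a polynomial $f$ and an initial point with the following property. With probability tending to one as $c\to0$, the trajectory is bounded and has no sharpness-stationary accumulation point.*
2. *For $\sigma=0$, every $c>0$ and every $0<p\le1/2$, there is a $C^4$ semialgebraic $f$ for which conclusions 1 and 3 of Theorem 2.2 each fail on a nonempty open set of initial points.*

Table 1: Results for bounded trajectories of (1).

| Exponent | Noise | Geometry | Result |
|---|---|---|---|
| $p\le1/2$ | $\sigma>0$ | Any | Sharpness converges; (2) holds on $\Omega$ |
| $p\le1/2$ | $\sigma>0$ | Regular | Strict saddles of the sharpness are avoided |
| $p=1/2$ | $\sigma>0$ | Regular | Iterates converge |
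| $p>1/2$ | $\sigma\ge0$ | Regular | Selection can fail |
| $p\le1/2$ | $\sigma=0$ | Regular | Selection can fail on an open set |

## 3 Selection along bounded trajectories

We outline the proof of Theorem 2.2, neglecting the noise for the moment. Write $g_k=\nabla f(x_k)$ and $v_k=g_k/\|g_k\|$. The trapezoid rule shows that $f(x_k)-\frac12\alpha_k\|g_k\|$ decreases by approximately

$$\tfrac14\alpha_k\|g_{k+1}\|\,\|v_k+v_{k+1}\|^2$$

at each step. This forces consecutive directions to be nearly opposite at most steps. Energies that force period two go back to Goles & Olivos (1980). See Regis & Chewi (2026) for two-step descriptions of gradient descent.

When $v_{k+1}\approx-v_k$, the vector $v_k$ is an approximate Hessian eigenvector with eigenvalue $(\|g_k\|+\|g_{k+1}\|)/\alpha_k$. The noise excites any larger eigenvalue, so this one is usually close to $\lambda(x_k)$.

The key step replaces the limit map by a formula on a single segment. Let $z_k$ divide $[x_k,x_{k+1}]$ in the ratio $\|g_k\|:\|g_{k+1}\|$. Linear interpolation of the gradient gives

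$$\frac{\alpha_k}{2}(v_k+v_{k+1})\approx a_k\nabla f(z_k)+\frac{\alpha_k^2}{4\lambda(x_k)}\nabla^3f(x_k)[v_k,v_k],\qquad a_k>0.$$

The first term is an exact multiple of a gradient. By Thom's condition, which Anonymous (2026) uses to control normalized gradients, it becomes normal to the strata of $Z$ in the limit. A limiting curve lies in $Z$, so only the tangential part of the second term moves it. That part decreases $\lambda$.

## 4 Trajectories without selection

*Proof of Proposition 2.4.* **Part 1.** Take $f(x,y)=(xy-1)^2$, the initial point $(2,1/2)$, and $I=x^2-y^2$. The set $K=\{f\le1/2,\ |I-15/4|\le1\}$ is compact.

By rotational symmetry, the conditional mean of a step is parallel to $\nabla f$, which is orthogonal to $\nabla I$. Up to the exit from $K$, the change in $I$ is therefore a martingale of variance $O(\sum\alpha_k^2)$ plus a term of size $O(\sum\alpha_k^2)$. Since $\sum\alpha_k^2=O(c^2)$, Doob's inequality keeps this change below $1$ with probability tending to one.

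Also $\sup_k\alpha_k^2\|\xi_k\|\to0$ almost surely as $c\to0$. For small $c$, a step from $K\cap\{f\ge1/4\}$ thus decreases $f$, and a step from $K\cap\{f<1/4\}$ keeps $f\le1/2$. Hence the trajectory stays in $K$ with probability tending to one. On $Z\cap K$ we have $xy=1$ and $\lambda=2(x^2+y^2)$. Stationarity would require $I=0$, which does not occur in $K$.

**Part 2.** Let $\chi(x,y)$ be a $C^4$ semialgebraic cutoff that is even in $y$, equals $1$ near $(2c,0)$, and is supported within distance $c/2$ of that point. Set

$$f(x,y,z)=\chi\cdot\big(x+c-\sqrt{c^2-y^2}\big)^2+(1-\chi)(x^2+zy^2).$$

For $(x,y)$ near $(2c,0)$, the normalized gradient is $(\sqrt{c^2-y^2},y,0)/c$. The first step has length $c$, so it lands in the plane $y=0$. There $\nabla f=(2x,0,0)$, and the trajectory converges to $(0,0,z_0)$.

If $z_0<0$, this limit is a strict saddle. If $z_0>1$, it is a regular minimizer near which $\lambda|_Z=2z$, so (2) fails. □

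## 5 Learning implications and discussion

A finite network with tanh, sigmoid, softplus, SiLU or exact GELU activations has an analytic squared or cross-entropy loss on every finite dataset. Theorem 2.2 therefore applies with no condition on the width, the data, or the rank of the tangent kernel.

In matrix factorization, condition (2) identifies the globally flattest solutions, including singular ones. Let $A\in\mathbb R^{m\times n}$, $r\ge\operatorname{rank}A$, and $x=(X,Y)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. To guarantee boundedness, add a barrier that vanishes on a large ball:

$$f(x)=\tfrac12\|XY^\top-A\|_F^2+(\|x\|^2-\varrho^2)_+^5,\qquad\varrho^2>r(\sqrt m+\sqrt n)\|A\|_2.$$

**Corollary 5.1 (Flattest factorization).** *Let $0<p\le1/2$ and $c,\sigma>0$. From every initial point, almost surely $X_kY_k^\top\to A$ and $\lambda(x_k)\to2\|A\|_2$, the least sharpness of any exact factorization. Without the barrier, the same holds almost surely on bounded trajectories.*

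*Proof.* For large $\|x\|$ the barrier dominates the gradient, so late steps from such points decrease $\|x\|$. The trajectory is thus almost surely bounded.

For symmetric $S$, put $w_S=(XS,-YS)$ and $I(x)=X^\top X-Y^\top Y$. Then

$$\langle\nabla f(x),w_S\rangle=\mu(x)\langle I(x),S\rangle,\qquad\mu(x)=10(\|x\|^2-\varrho^2)_+^4.\tag{3}$$

A critical point outside the ball would have $I(x)=0$. From $\langle\nabla f(x),x\rangle=0$, it would also have $\|XY^\top\|_F\le\|A\|_F$. These give $\|x\|^2\le2r\|A\|_F<\varrho^2$, a contradiction. So the barrier and its first four derivatives vanish on $Z$.

Fix $x\in\Omega$ and suppose that $R=XY^\top-A\ne0$. Since $RY=0$ and $R^\top X=0$, we have $\operatorname{rank}XY^\top=\operatorname{rank}A-\operatorname{rank}R<r$. By symmetry, assume $Xe=0$ for a unit vector $e$. The Hessian form in the direction $(tue^\top,ve^\top)$ equals $2t\,u^\top Rv+O(t^2)$, which takes negative values. This contradicts Theorem 2.2, so $XY^\top=A$.

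Put $a=\|X\|_2^2$ and $b=\|Y\|_2^2$. The Hessian is $J^*J$, where $J(U,V)=UY^\top+XV^\top$. Since $JJ^*W=XX^\top W+WYY^\top$, we get $\lambda=a+b\ge2\|A\|_2$. Equality holds if $I(x)=0$, so assume $I(x)\ne0$.

The top unit eigenvectors are $u=(WY,W^\top X)/\sqrt\lambda$, where $\|W\|_F=1$, $XX^\top W=aW$ and $WYY^\top=bW$. Differentiation gives

$$\langle\nabla^3f(x)[u,u],w_S\rangle=2\langle X^\top WW^\top X-Y^\top W^\top WY,\ S\rangle.$$

By (2) and (3), there are $\mu\ge0$ and positive semidefinite $P,Q$ of trace one such that

$$X^\top(P+\mu\,\mathrm{Id})X=Y^\top(Q+\mu\,\mathrm{Id})Y,\qquad XX^\top P=aP,\quad YY^\top Q=bQ.\tag{4}$$

We may take $\mu=0$ if $\|x\|<\varrho$ or if there is no barrier.

Multiply the first identity in (4) by $X$ on the left and $X^\top$ on the right. Taking norms gives $a^2(\|P\|_2+\mu)\le\|A\|_2^2(\|Q\|_2+\mu)$, hence $a^2\le m\|A\|_2^2$. Likewise $b^2\le n\|A\|_2^2$. Thus $\|x\|<\varrho$ and $\mu=0$. The trace of (4) now gives $a=b$, and the trace of the multiplied identity gives $a^2=\operatorname{tr}AQA^\top\le\|A\|_2^2$. □

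## 6 Conclusion and limitations

For every analytic loss, slowly diminishing steps and a vanishing gradient error make bounded NGD trajectories select critical points that are stationary for the sharpness. The exponent $1/2$ is the exact threshold for this guarantee among power laws.

At nonregular points we prove only first-order stationarity for the sharpness, and we do not prove point convergence. Nonsmooth activations are not covered. The noiseless counterexample is tailored to $c$ and is not analytic, so a noiseless theorem for generic $c$ and $x_0$ remains possible.

## A Loss and gradient estimates

### A.1 Conventions

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$, and let $\mathbb E_k$ denote conditional expectation given $\mathcal F_k$. We work on a bounded sample path outside a null set, so that $\|\xi_k\|\le\log k$ eventually. Let $K$ be a closed ball containing the closure of the path in its interior.

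All indices are sufficiently large. Constants in $\lesssim$, $\asymp$ and $O$ may depend on the path, but never on the indices. The symbol $\tilde O$ also hides powers of $\log(1/\alpha_k)$. Terms $o(1)$ are uniform as the first index involved tends to infinity.

We use two facts about definable functions.

**(D1)** The function $f$ has finitely many critical values on $K$. For each $\ell$ there is $\theta\in(0,1)$ such that $\|\nabla f\|\ge|f-\ell|^\theta$ at the points of $K$ where $|f-\ell|$ is small (Kurdyka, 1998).

**(D2)** The set $Z\cap K$ is a finite disjoint union of definable embedded $C^1$ manifolds $M$ with $E(x)\perp T_xM$ for $x\in M$. This is Thom's condition for a stratification compatible with $Z$ (Lê Loi, 1998). See also Anonymous (2026, Lemma B.3 and (34)).

Put $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $b_k=1+\|\xi_k\|$, and

$$v_k=\frac{G_k}{\|G_k\|},\qquad r_k=\frac{\|G_k\|}{\alpha_k},\qquad w_k=v_k+v_{k+1},\qquad D_k=r_{k+1}\|w_k\|^2.$$

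Since $p\le1/2$, we have $0\le\alpha_k-\alpha_{k+1}\lesssim\alpha_k^3$.

For $t\in[0,1]$ and $z=(1-t)x_k+tx_{k+1}$, the error formula for linear interpolation reads

$$(1-t)g_k+tg_{k+1}=\nabla f(z)+\tfrac12t(1-t)\alpha_k^2\big(\nabla^3f(x_k)[v_k,v_k]+O(\alpha_k)\big).\tag{5}$$

Let $\tilde z_k$ correspond to $t=\|G_k\|/(\|G_k\|+\|G_{k+1}\|)$. For this $t$ we have $(1-t)G_k+tG_{k+1}=t\|G_{k+1}\|w_k$, so

$$\|\nabla f(\tilde z_k)\|\le\alpha_kr_{k+1}\|w_k\|+\tilde O(\alpha_k^2).\tag{6}$$

### A.2 An energy inequality

*Proof of Theorem 2.1.* We may assume that the iteration never stops. Taylor's formula gives $f(x_{k+1})\le f(x_k)-\alpha_k(\|g_k\|-o(1))$, and the increments of $f(x_k)$ tend to zero. Thus $f(x_k)$ eventually cannot cross upward a closed interval free of critical values. By (D1), it converges to some $\ell$.

Define

$$U_k=f(x_k)-\ell-\tfrac12\alpha_k\langle g_k,v_k\rangle+Q_k,\qquad Q_k=\tfrac1{24}\alpha_k^3\nabla^3f(x_k)[v_k,v_k,v_k],$$

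and $V_k=U_k/\alpha_k^2$. The trapezoid rule gives

$$f(x_{k+1})-f(x_k)=-\tfrac12\alpha_k\langle g_k+g_{k+1},v_k\rangle+2Q_k+O(\alpha_k^4).$$

Consequently,

$$U_{k+1}-U_k=-\tfrac{\alpha_k}2\langle g_{k+1},w_k\rangle+\tfrac{\alpha_k-\alpha_{k+1}}2\langle g_{k+1},v_{k+1}\rangle+Q_k+Q_{k+1}+O(\alpha_k^4).$$

Here $\langle G_{k+1},w_k\rangle=\alpha_{k+1}D_k/2$. A cubic form is odd, so $|Q_k+Q_{k+1}|\lesssim\alpha_k^3\|w_k\|+\alpha_k^4$.

Because $\|G_{k+1}-G_k\|\lesssim\alpha_k$, there is $r_*$ such that $\max(r_k,r_{k+1})\ge r_*$ implies $\|w_k\|\ge1$ and $r_{k+1}\ge\max(1,r_k/2)$. In particular $r_{k+1}\le r_*+D_k$, so the second term above is $O(\alpha_k^4(1+D_k))$. We obtain

$$U_{k+1}-U_k\le-\tfrac18\alpha_k^2D_k+C\alpha_k^3b_{k+1}\|w_k\|+C\alpha_k^4.\tag{7}$$

We claim that there is $K_0\ge1$ such that, for every $A>0$ and all large $k$,

$$|V_k|\ge K_0\quad\Longrightarrow\quad U_{k+1}\le U_k-A\alpha_k^2|U_k|.\tag{8}$$

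Suppose first that $\max(r_k,r_{k+1})\ge r_*$. Then (7) gives $U_k-U_{k+1}\gtrsim\alpha_k^2r_{k+1}$. By (D1), $|f(x_k)-\ell|\le\|g_k\|$, so $|U_k|\lesssim\alpha_kr_{k+1}$. This proves (8) in that case.

Otherwise $f(\tilde z_k)-\ell=U_k+O(\alpha_k^2)$. For large $K_0$, (D1) and (6) give $\alpha_kr_{k+1}\|w_k\|\gtrsim|U_k|^\theta\ge\alpha_k^{2\theta}$. Hence

$$\alpha_k^2D_k\gtrsim\alpha_k^{1+2\theta}\|w_k\|,\qquad\alpha_k^2D_k\gtrsim|U_k|^{2\theta}.$$

These bounds absorb both errors in (7), leaving $U_k-U_{k+1}\gtrsim|U_k|^{2\theta}$. Since $\alpha_k^2\le|U_k|\to0$, (8) follows.

If $V_k\le-K_0$ at a late index, then (8) makes $U_k$ negative and decreasing forever. This contradicts $U_k\to0$. Next, $\alpha_k^2/\alpha_{k+1}^2=1+O(\alpha_k^2)$, so (8) with large $A$ gives $V_{k+1}\le V_k$ when $V_k\ge K_0$. When $|V_k|\le K_0$, (7) gives $V_{k+1}\le K_0+o(1)$.

Thus $V_k$ is bounded. By (7), so are $D_k$ and $r_k$. Both estimates of the theorem follow. □

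## B Averaging the oscillations

From now on $\sigma>0$. By Theorem 2.1, $\Omega\subseteq Z$ and $r_k\le\bar r$ for some $\bar r$. Put $\hat g_k=g_k/\|g_k\|$, with value zero if $g_k=0$, and

$$e_k=v_k-\hat g_k,\quad\nu_k=\min\Big\{1,\frac{\alpha_k^2}{\|g_k\|}\Big\},\quad R_k=r_k+r_{k+1},\quad\rho_k=\min_{t\in\mathbb R}\|(H_k-t)v_k\|.$$

Then $\nu_k\gtrsim\alpha_k$ and $\|e_k\|\lesssim b_k\nu_k$. Taylor's formula gives

$$g_{k+1}=g_k-H_kG_k/r_k+O(\alpha_k^2).\tag{9}$$

Dividing by $\alpha_k$ yields $r_{k+1}w_k=(R_k-H_k)v_k+O(\alpha_k(b_k+b_{k+1}))$. Therefore

$$\rho_k\le\|(H_k-R_k)v_k\|\lesssim\sqrt{D_k}+\alpha_k(b_k+b_{k+1}).\tag{10}$$

The *duration* of an integer interval $[i,j)$ is $T=\sum_{i\le k<j}\alpha_k^2$. A *window* is an interval with $T\le1$. On a window we write $\alpha=\alpha_i$, so that $\alpha_k\asymp\alpha$ and $j-i\asymp T/\alpha^2$. Unmarked sums run over the window.

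A *$\delta$-window* is a window on which $\lambda(x_k)\ge\delta$ and $\lambda(x_k)-\lambda_{\min}(H_k)\ge\delta$. Constants may depend on $\delta>0$.

### B.1 Concentration and dissipation

**Lemma B.1.** *Let $A_k$ be uniformly bounded $\mathcal F_k$-measurable matrices. Almost surely, on all windows,*

$$\sum b_k^2\lesssim j-i+\tilde O(1),\quad\sum b_k^2\nu_k\lesssim\sum\nu_k+\tilde O(1),\quad\Big\|\sum A_ke_k\Big\|\lesssim\sum\nu_k^2+\tilde O(1).$$

*On $\delta$-windows, also $\sum\nu_k^s\lesssim\sum\rho_k^s+\tilde O(1)$ for $s=1,2$.*

*Proof.* Let $Y_k\in[-1,1]$ be $\mathcal F_{k+1}$-measurable, possibly depending on $j$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the exponential Markov inequality shows that

$$\sum Y_k\le\sum\mathbb E_k[Y_k+Y_k^2]+\log^2j\tag{11}$$

fails with probability at most $e^{-\log^2j}$. By the Borel–Cantelli lemma, (11) holds for all large $j$ and all $i<j$.

For $0\le X_k\le B$, apply (11) to $X_k/B$ and to $-X_k/(2B)$. Each of $\sum X_k$ and $\sum\mathbb E_kX_k$ is then at most twice the other plus $4B\log^2j$. Truncating $b_k^2$ at $B=(1+\log j)^2$ proves the first two bounds.

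If $g_k\ne0$, rotational symmetry makes $\mathbb E_ke_k$ parallel to $\hat g_k$, and $\langle e_k,\hat g_k\rangle=-\|e_k\|^2/2$. Thus $\|\mathbb E_ke_k\|+\mathbb E_k\|e_k\|^2\lesssim\nu_k^2$, which also holds if $g_k=0$. Applying (11) to small multiples of the coordinates of $\pm A_ke_k$ gives the third bound.

Choose an $\mathcal F_k$-measurable orthonormal eigenbasis $u_{k,1},\dots,u_{k,n}$ of $H_k$, oriented so that

$$\langle u_{k,l},g_k\rangle\ge0\qquad(1\le l\le n).\tag{12}$$

With a fixed positive conditional probability, all coordinates of $\xi_k$ in this basis lie in $[1,2]$. Then all coordinates of $v_k$ are $\gtrsim\nu_k$. If the extreme eigenvalues differ by at least $\delta$, this forces $\rho_k\gtrsim\nu_k$. Taking $X_k=\min(\rho_k,1)^s$ completes the proof. □

**Lemma B.2.** *On a $\delta$-window, with $\mathcal D=\sum D_k$,*

$$\alpha\sum\nu_k\lesssim\sqrt{T\mathcal D}+T+o(1),\qquad V_j-V_i\le-\mathcal D/32+CT+o(1).\tag{13}$$

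*In particular, $\mathcal D\lesssim1$, $\ \alpha\sum\nu_k\lesssim1$, and $\sum\nu_k^2=\tilde O(1)$.*

*Proof.* For every $\varepsilon>0$,

$$\alpha_kb_{k+1}\|w_k\|\le\varepsilon D_k+C_\varepsilon\alpha_kb_{k+1}^2\nu_{k+1}.\tag{14}$$

Indeed, if $\|g_{k+1}\|\le2(1+\sigma)\alpha_{k+1}^2b_{k+1}$, then $b_{k+1}\nu_{k+1}\gtrsim1$ and (14) is immediate. Otherwise $r_{k+1}\ge\alpha_{k+1}/(2\nu_{k+1})$, and Young's inequality applies.

Since $V_k$ is bounded and $\nu_k\gtrsim\alpha_k$, (7) and (14) give

$$V_{k+1}-V_k\le-D_k/16+C\alpha_kb_{k+1}^2\nu_{k+1}.\tag{15}$$

By (10) and Lemma B.1, $\sum\rho_k^2\lesssim\mathcal D+T+o(1)$. Lemma B.1 and the Cauchy–Schwarz inequality then give the first bound in (13). Summing (15) and applying Young's inequality gives the second. Boundedness of $V_k$ yields $\mathcal D\lesssim1$, and the remaining assertions follow. □

### B.2 Instability and alignment

Let $J_k$ be the set of integers in $[k,k+\log^6k]$.

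**Lemma B.3.** *Almost surely, on a bounded trajectory:*

1. *$\nabla^2f\succeq0$ on $\Omega$;*
2. *along indices $k$ such that $\|w_l\|\le\alpha_l^{1/4}$ for all $l\in J_k$, both $R_k$ and $\langle v_k,H_kv_k\rangle$ equal $\lambda(x_k)+o(1)$.*

*Proof.* Put $m=\lceil\log^2k\rceil$. Using the basis (12), call $\kappa$ an *$A$-kick* if

$$\langle u_{\kappa,l},\xi_\kappa\rangle\ge A\quad(1\le l\le n),\qquad\|\xi_{\kappa+t}\|\le t\quad(1\le t\le m).$$

Given $\mathcal F_\kappa$, this has probability at least a constant $q_A>0$, because $\prod_{t\ge1}\mathbb P(\|\xi_0\|\le t)>0$. The interval $J_k$ contains at least $\log^3k$ disjoint blocks of length $m+1$. By the Borel–Cantelli lemma, for every integer $A$ and all large $k$ there is an $A$-kick with $[\kappa,\kappa+m]\subseteq J_k$.

Let $u$ be a basis vector at such a kick, with eigenvalue $\mu$. By (9),

$$\langle u,g_{\kappa+1}\rangle=\Big(1-\frac\mu{r_\kappa}\Big)\langle u,g_\kappa\rangle-\frac\mu{r_\kappa}\sigma\alpha_\kappa^2\langle u,\xi_\kappa\rangle+O(\alpha_\kappa^2).$$

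If $\mu<0$ or $\mu\ge r_\kappa$, the two main terms have the same sign. Hence

$$|\langle u,G_{\kappa+1}\rangle|\ge(\sigma A|\mu|/\bar r-C)\alpha_\kappa^2.\tag{16}$$

We prove both parts by contradiction. In each we construct bounded numbers $h_t\ge0$ such that $h_1$ has the lower bound in (16) and, for $1\le t<m$,

$$h_{t+1}\ge a_th_t-Ct\alpha_\kappa^2,\qquad a_t>0,\qquad a_1\cdots a_t\gtrsim\beta^t.$$

Here $\beta>1$, and all constants are independent of $A$. Dividing by $a_1\cdots a_t$ and summing gives $h_m\gtrsim\beta^m\alpha_\kappa^2$ when $A$ is large. The right side tends to infinity with $k$, which is the contradiction.

*Part 1.* Suppose that $\bar x\in\Omega$ has a negative Hessian eigenvalue. Choose $\eta>0$ so that $-\eta$ is larger than that eigenvalue and is not itself an eigenvalue. The spectral projector $\Pi(x)$ for eigenvalues below $-\eta$ is Lipschitz near $\bar x$.

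Take $x_k$ close to $\bar x$. The iterates indexed by $J_k$ are then close to it as well. Set $h_t=\|\Pi(x_{\kappa+t})G_{\kappa+t}\|$. Changing the projector between consecutive steps costs $O(\alpha_\kappa^2)$, since $\|G_l\|\lesssim\alpha_l$. Thus (9) gives the required recursion with $a_t=1+\eta/\bar r$.

*Part 2.* We have $x_{l+2}-x_l=-\alpha_lw_l+O(\alpha_l^3)$. Under the hypothesis, $x_l=x_k+O(\alpha_k)$ and $v_l=\pm v_k+o(1)$ on $J_k$. By (10), $R_l=\langle v_k,H_kv_k\rangle+o(1)$ there.

If the assertion fails, there is $\eta>0$ such that, for infinitely many $k$, we have $R_l\le\lambda(x_\kappa)-\eta$ for all $l,\kappa\in J_k$. Let $u$ be a top basis vector at a kick $\kappa$, and set $h_t=|\langle u,G_{\kappa+t}\rangle|$. Since $H_l=H_\kappa+O(\alpha_\kappa)$, (9) gives the recursion with

$$a_t=\frac{\lambda(x_\kappa)}{r_{\kappa+t}}-1\ge\frac{r_{\kappa+t+1}+\eta}{r_{\kappa+t}}.$$

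Pairing each numerator with the next denominator gives $a_1\cdots a_t\ge(\eta/\bar r)(1+\eta/\bar r)^{t-1}$. □

### B.3 The displacement over a window

**Lemma B.4.** *Every $\delta$-window has a subset $\mathcal K$ whose complement satisfies $\sum_{k\notin\mathcal K}\alpha_k^2=o(1)$, and on which $\langle v_k,H_kv_k\rangle=\lambda(x_k)+o(1)$. Uniformly for $i\le l\le j$,*

$$x_l-x_i=-\sum_{k\in\mathcal K,\ k<l}\Big(\frac{\alpha_k^2\nabla^3f(x_k)[v_k,v_k]}{4\lambda(x_k)}+q_k\Big)+o(1).\tag{17}$$

*Here $q_k$ is a nonnegative multiple of $\nabla f(z_k)$ for some $z_k\in[x_k,x_{k+1}]$, with $\|q_k\|\lesssim\alpha$ and $\sum\|q_k\|\lesssim1$.*

*Proof.* By Lemma B.2, only $O(\alpha^{-3/4})$ indices have $D_l>\alpha_l^{3/4}$. If $\min(r_l,r_{l+1})<\alpha_l^{1/4}$, then $\nu_l+\nu_{l+1}\gtrsim\alpha^{3/4}$, so this occurs $O(\alpha^{-7/4})$ times.

Let $\mathcal K$ consist of those $k$ for which $J_k$ lies in the window and contains no index of either kind. Its complement has $\tilde O(\alpha^{-7/4})$ elements. For $k\in\mathcal K$, Lemma B.3(2) applies. Moreover, $g_k$ and $g_{k+1}$ are nonzero, and

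$$s_k:=\|g_k\|+\|g_{k+1}\|=\alpha_k(\lambda(x_k)+o(1)).$$

Lemmas B.1 and B.2 and summation by parts give

$$x_l-x_i=-\sum_{i\le k<l}\alpha_k\hat g_k+\tilde O(\alpha)=-\sum_{i\le k<l}\tfrac12\alpha_k(\hat g_k+\hat g_{k+1})+\tilde O(\alpha).$$

By (14),

$$\alpha_k\|\hat g_k+\hat g_{k+1}\|\le\varepsilon D_k+C_\varepsilon\alpha(b_k^2\nu_k+b_{k+1}^2\nu_{k+1}).$$

The sum of this bound over the window is $O(1)$. By the Cauchy–Schwarz inequality, its sum outside $\mathcal K$ is at most $\varepsilon\mathcal D+C_\varepsilon\tilde O(\alpha^{1/8})$. As $\varepsilon$ is arbitrary, those indices contribute $o(1)$.

For $k\in\mathcal K$, apply (5) with $t=\|g_k\|/s_k$ and call the resulting point $z_k$. The left side of (5) is $t(1-t)s_k(\hat g_k+\hat g_{k+1})$. Hence

$$\frac{\alpha_k}2(\hat g_k+\hat g_{k+1})=\frac{\alpha_k\nabla f(z_k)}{2t(1-t)s_k}+\frac{\alpha_k^2\nabla^3f(x_k)[v_k,v_k]}{4\lambda(x_k)}+o(\alpha_k^2).$$

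Let $q_k$ be the first term on the right. This identity gives (17) and both bounds on $q_k$. □

## C Convergence and stationarity of the sharpness

Refine the partition in (D2) so that $\lambda$ is $C^1$ on each manifold $M$. Refinement shrinks tangent spaces, so it preserves (D2). If $u$ is a top unit eigenvector at $x\in M$, then $\lambda-\langle u,\nabla^2f\,u\rangle$ is nonnegative and vanishes at $x$. Writing $P_{T_xM}$ for orthogonal projection and $\nabla_M$ for the Riemannian gradient, we obtain

$$P_{T_xM}\,\partial\lambda(x)=\{\nabla_M\lambda(x)\},\qquad P_{T_xM}N(x)=\{0\}.\tag{18}$$

Thus sharpness-stationary points satisfy $\nabla_M\lambda=0$. This definable set splits into finitely many connected $C^1$ cells, and $\lambda$ is constant on each. Hence $\lambda$ takes finitely many values at the sharpness-stationary points of $K$.

The next proof uses the stratified chain-rule argument of Davis et al. (2020).

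**Lemma C.1.** *Let $x_{i_s}\to\bar x$, where $i_s\to\infty$, $\lambda(\bar x)>0$, and $\nabla^2f(\bar x)$ is singular. Suppose that $\lambda(x_k)\ge\lambda(\bar x)-o(1)$ from time $i_s$ until the first exit from some fixed closed ball $B$ centered at $\bar x$. Then $\bar x$ is sharpness-stationary. Moreover, the iterates in the longest window starting at $i_s$ converge uniformly to $\bar x$.*

*Proof.* Shrink $B$ so that windows in $B$ are $\delta$-windows for some $\delta$. Stop the longest window starting at $i_s$ when it exits $B$.

From (17), build a polygonal curve $(y_s,\tau_s)$ in $\mathbb R^n\times\mathbb R$, starting at $(x_{i_s},0)$. For each $k\in\mathcal K$, it moves for time $\alpha_k^2$ with velocity

$$\big(-\nabla^3f(x_k)[v_k,v_k]/(4\lambda(x_k)),\ 1\big),$$

and then for time $\|q_k\|$ with velocity $(-q_k/\|q_k\|,0)$. The total times and the speeds are bounded. Extend the curves by constants to a common interval, and pass to a uniform limit $(y,\tau)$ along a subsequence. By (17), $y$ lies in $\Omega\cap B$ and starts at $\bar x$. At the final time, either $\tau=1$ or $y\in\partial B$.

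On $Z\cap B$, define

$$\Gamma(x)=\operatorname{co}\Big(\big\{(-d/(4\lambda(x)),1):d\in\partial\lambda(x)\big\}\cup\big\{(-e,0):e\in E(x)\cup\{0\}\big\}\Big).$$

This map is bounded, has convex values, and has a closed graph. Along $\mathcal K$, limits of $v_k$ are top eigenvectors, and limits of $q_k/\|q_k\|$ belong to $E$. By compactness, the distance from $(y_s,(y_s',\tau_s'))$ to the graph of $\Gamma$ tends to zero uniformly.

Under these conditions the limit solves $(y',\tau')\in\Gamma(y)$ almost everywhere (Aubin & Cellina, 1984, Theorem 1.4.1). Therefore

$$\tau'\ge0,\qquad y'\in-\frac{\tau'}{4\lambda(y)}\partial\lambda(y)-N(y).\tag{19}$$

For each $M$, almost every time at which $y\in M$ is a nonisolated such time. At those times $y'\in T_yM$ whenever the derivative exists. Projecting (19) with (18) gives, almost everywhere,

$$y'=-\frac{\tau'\,\nabla_M\lambda(y)}{4\lambda(y)},\qquad(\lambda\circ y)'=-\frac{\tau'\,\|\nabla_M\lambda(y)\|^2}{4\lambda(y)}.$$

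By hypothesis $\lambda\circ y\ge\lambda(\bar x)$, so both derivatives vanish. Thus $y\equiv\bar x$, and $\tau$ reaches $1$. At a time with $\tau'>0$, (19) is precisely (2). The argument applies to every subsequence, which proves the last assertion. □

*Proof of Theorem 2.2.* Conclusion 1 follows from Theorem 2.1 and Lemma B.3.

If $\Omega$ contains a point with invertible Hessian, that point is isolated in $Z$. It is then all of $\Omega$, and $N=\mathbb R^n$ there, so the theorem holds. Assume from now on that all Hessians on $\Omega$ are singular.

Suppose that $\lambda(x_k)$ does not converge. Choose

$$0\le\liminf\lambda(x_k)<a<a'<\limsup\lambda(x_k),$$

where $a$ is not the sharpness of any sharpness-stationary point in $K$. In each upcrossing of $[a,a']$, let $i_s$ be the last index with $\lambda(x_{i_s})\le a$. Along a subsequence, $x_{i_s}\to\bar x$ with $\lambda(\bar x)=a$. Lemma C.1 applies with a ball on which $\lambda<a'$, contradicting the choice of $a$. Hence $\lambda(x_k)\to\lambda_*\ge0$.

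If $\lambda_*>0$, Lemma C.1 applies at every point of $\Omega$ and proves conclusion 3.

Finally, let $\lambda_*=0$, so that the Hessian vanishes on $\Omega$. Suppose that $0\notin\partial\lambda(\bar x)$ for some $\bar x\in\Omega$. Separation and Taylor's formula give a vector $e$ such that, near $\bar x$,

$$\langle e,\nabla f(x)\rangle\gtrsim\|x-\bar x\|^2\gtrsim\|\nabla f(x)\|.$$

Thus $\bar x$ is isolated in $Z$, and $x_k\to\bar x$. At least one of any two consecutive iterates has $\|x_k-\bar x\|\gtrsim\alpha_k$, and hence $\|g_k\|\gtrsim\alpha_k^2$.

By symmetry, $\mathbb E_kv_k=\beta(\|g_k\|/(\sigma\alpha_k^2))\,\hat g_k$. Here $\beta$ is the derivative of the even, strictly convex function $t\mapsto\mathbb E\|tu+\xi_0\|$, for a unit vector $u$. It follows that, for large $j$,

$$\sum_{k<j}\alpha_k\langle e,\mathbb E_kv_k\rangle\gtrsim\sum_{k<j}\alpha_k.$$

The martingale strong law gives $\sum_{k<j}\alpha_k(v_k-\mathbb E_kv_k)=o(\sum_{k<j}\alpha_k)$ almost surely. Hence $\langle e,x_j\rangle\to-\infty$, contradicting boundedness. □

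## D Convergence to flat local minima

*Proof of Theorem 2.3.* At a regular point, (2) says that $\nabla_Z\lambda=0$. If the Riemannian Hessian is nonsingular, the point is isolated among sharpness-stationary points, and connectedness of $\Omega$ gives convergence. It remains to prove semidefiniteness, and convergence for $p=1/2$. We may assume that $Z$ has positive dimension near the point.

Fix a regular point $\bar x$ with $\nabla_Z\lambda(\bar x)=0$. Take a small closed ball $B$ about it, and let $B'$ be the concentric open ball of half the radius. Countably many balls $B'$ cover all such points. The same holds for the subset of strict saddles of $\lambda|_Z$. It therefore suffices to argue for one ball, on the event that $\Omega$ meets $B'$.

If $B$ is small, windows in $B$ are $\delta$-windows, $\lambda_*=\lambda(\bar x)$, and $0\le f-\ell\lesssim\|\nabla f\|^2$ on $B$. Call $i$ *settled* if $x_i\in B'$ and the iterates stayed in $B$ during a preceding interval of duration at least $1/2$. This condition is $\mathcal F_i$-measurable. By Lemma C.1, there are infinitely many settled times.

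**Step 1: a lower bound on $r_k$.** We have $V_k=(f(x_k)-\ell)/\alpha_k^2-r_k/2+o(1)$. In particular,

$$r_k\ge-2V_k-o(1)\qquad(x_k\in B).\tag{20}$$

If $D_k\le\alpha_k$, then (6) gives $\nabla f(\tilde z_k)=o(\alpha_k)$, so $f(\tilde z_k)-\ell=o(\alpha_k^2)$. The trapezoid rule on $[\tilde z_k,x_k]$ now gives

$$V_k=-\frac{r_kr_{k+1}}{2R_k}+o(1)\le-\tfrac14\min(r_k,r_{k+1})+o(1).$$

Suppose that $V_k\ge-\varepsilon$ throughout a window in $B$. All but $O(1/\alpha)$ of its indices have $D_k\le\alpha_k$, and hence $\nu_k+\nu_{k+1}\gtrsim\alpha/\varepsilon$. For small $\varepsilon$, the two bounds in (13) imply

$$V_j-V_i\le-c_1T/\varepsilon+o(1),$$

where $c_1>0$ is independent of $\varepsilon$.

Since $V_k$ is bounded, we can fix $\varepsilon$ so small that every late window of this kind has $T<1/4$. By (15), upward increments of $V_k$ are $o(1)$. Therefore $V_k\le-\varepsilon+o(1)$ from a late settled time until the next exit from $B$. By (20), $r_k\ge\varepsilon$ and $\nu_k\asymp\alpha_k$ on that interval. The remaining steps take place there.

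**Step 2: the projected recursion.** Near a manifold of minimizers with tangent space $\ker\nabla^2f$, the limit map $\Phi$ of the gradient flow is a smooth retraction onto $Z$ satisfying $D\Phi\,\nabla f=0$ (Falconer, 1983). We use it as in Arora et al. (2022). Put $y_k=\Phi(x_k)$ and $F=-\frac14\nabla_Z\log\lambda$. Then $\|x_k-y_k\|\lesssim\alpha_k$.

Let $\varphi$ be a vector-valued $C^3$ function on $Z$, and put $\Psi=\varphi\circ\Phi$. Differentiate $D\Psi\,\nabla f=0$ twice along a top unit eigenvector $u$ at a point of $Z$. This gives

$$D^2\Psi[u,u]=-\frac{D\Psi\,\nabla^3f[u,u]}{2\lambda}=2D\varphi\,F.$$

Also $1/r_k=\nu_k/\alpha_k+O(\alpha_kb_k)$. Taylor's formula therefore yields

$$\varphi(y_{k+1})=\varphi(y_k)+\alpha_k^2(D\varphi\,F)(y_k)-\sigma\alpha_k\nu_kD\Psi(x_k)\xi_k+\eta_k,\tag{21}$$

where $\|\eta_k\|\lesssim\alpha_k^2\operatorname{dist}(v_k,\{\pm u(y_k)\})+\alpha_k^3b_k^2$.

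Since $r_k\ge\varepsilon$ and $\mathcal D\lesssim1$, only $O(\alpha^{-1/2})$ indices in a window have $\|w_k\|>\alpha_k^{1/4}$. By Lemma B.3, $R_k=\lambda(x_k)+o(1)$ outside $\tilde O(\alpha^{-1/2})$ indices. Wherever this holds, the eigengap and (10) bound the distance above by $C\sqrt{D_k}+C\alpha(b_k+b_{k+1})$. Thus, on each window,

$$\sum\|\eta_k\|\lesssim\alpha.\tag{22}$$

**Step 3: confinement and point convergence.** Take $\varphi(y)=y$. The Gaussian term in (21) equals $-\alpha_kD\Phi(x_k)e_k+O(\alpha_k^3b_k^2)$. By Lemmas B.1 and B.2 and summation by parts, its partial sums over a window are $\tilde O(\alpha)$. Gronwall's inequality then keeps $y_k$ within $\alpha^{1/2}$ of the flow line of $F$ issued at the start of the window.

Apply (D1) to $\lambda|_Z$ in a definable chart, with exponent $\vartheta$. Put $\psi(t)=\operatorname{sgn}(t)|t|^{1-\vartheta}$. The length of a flow line near $\bar x$ is at most a constant times the decrease of $\psi(\lambda-\lambda_*)$ along it.

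Split the interval after a settled time $i$ into consecutive longest windows, starting at $i=i_0<i_1<\cdots$. Since $\psi$ is Hölder continuous, telescoping gives, up to the exit from $B$,

$$\|y_k-y_i\|\lesssim\psi(\lambda(y_i)-\lambda_*)-\psi(\lambda(y_k)-\lambda_*)+\sum_{i_s<k}\alpha_{i_s}^{(1-\vartheta)/2}.\tag{23}$$

The first two terms are $o(1)$ by Theorem 2.2.

If $p=1/2$, then $\alpha_{i_s}$ decreases geometrically in $s$, so the whole series is $o(1)$. The iterates then never leave $B$ and form a Cauchy sequence. For general $p\le1/2$, (23) shows that they remain in $B$ until the first index $j(i)$ at which $[i,j(i))$ has duration at least $\log^2(1/\alpha_i)$.

**Step 4: excluding saddles of the sharpness.** We adapt the method of Pemantle (1990). Suppose that the Riemannian Hessian of $\lambda|_Z$ at $\bar x$ has a negative eigenvalue. Then the symmetric operator $DF(\bar x)$ has a positive eigenvalue.

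Use coordinates $(a,b)$ on $Z$ adapted to its nonpositive and positive eigenspaces. The center-stable manifold theorem gives a locally invariant $C^3$ graph $b=\omega(a)$, tangent to $b=0$. Take $\varphi=b-\omega(a)$. Since $D\varphi\,F$ vanishes on this graph, it equals $L\varphi$ for a continuous matrix function $L$, with $L(\bar x)$ positive definite. Shrinking $B$ at the outset, we have $\langle v,Lv\rangle\ge\gamma\|v\|^2$ for some $\gamma>0$, and $D\Psi$ is surjective on $B$.

Put $h_k=\|\varphi(y_k)\|$. Take the inner product of (21) with the unit vector in the direction of $\varphi(y_k)$, or with a fixed unit vector if $h_k=0$. This gives

$$h_{k+1}\ge(1+\gamma\alpha_k^2)h_k+\alpha_k^2s_k\zeta_k-\|\eta_k\|.$$

Here $s_k\asymp1$ is $\mathcal F_k$-measurable, and $\zeta_k$ is standard normal given $\mathcal F_k$.

Multiply by $\pi_k=\prod_{l=i}^k(1+\gamma\alpha_l^2)^{-1}$ and sum over $[i,j(i))$. We have $\pi_{j(i)-1}=o(\alpha_i)$, and (22) gives $\sum\pi_k\|\eta_k\|\lesssim\alpha_i$. Thus there is an integer $C$ such that, at all late settled times, $s_k\in[1/C,C]$ on $[i,j(i))$ and

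$$S_i:=\alpha_i^{-1}\sum_{i\le k<j(i)}\pi_k\alpha_k^2s_k\zeta_k\le C.\tag{24}$$

Now fix any integer $C$, and clip $s_k$ to $[1/C,C]$. When $x_k\notin B$, let $s_k=1$ and let $\zeta_k$ be a coordinate of $\xi_k$. The sum of the conditional variances in $S_i$ then lies between two positive deterministic constants. Hence there are $c_2,c_3>0$ such that, for every $t>0$,

$$\mathbb E_ie^{tS_i}\ge e^{c_2t^2},\qquad\mathbb E_ie^{2tS_i}\le e^{c_3t^2}.$$

The Paley–Zygmund inequality with large $t$ gives $\mathbb P(S_i>C\mid\mathcal F_i)\ge q>0$, uniformly in $i$.

Choose successive settled times whose intervals $[i,j(i))$ are disjoint. If there are infinitely many, the conditional Borel–Cantelli lemma gives $S_i>C$ at infinitely many of them, almost surely. This holds simultaneously for all integers $C$ and contradicts (24). Hence, almost surely, no bounded trajectory accumulates at a regular strict saddle of $\lambda|_Z$. □
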